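# Decoupled Greedy Learning with J Modules: Convergence to a Point and the Exact Step-Size Exponent J/(J+1)

Claude

*Autonomous unpublished manuscript*

## Abstract

Training the modules of a network in parallel on local losses removes update locking, but leaves each module with a moving input. The existing guarantee for Decoupled Greedy Learning (DGL) assumes that these inputs converge. We prove that they do. Consider a smooth network built from the usual operations, a finite training set visited in epochs in arbitrary order, and a step size $t^{-\alpha}$ shared by $J$ modules. If $J/(J+1)<\alpha\le1$, every bounded run converges to a single point, stationary for all local objectives. The exponent $J/(J+1)$ is exact for every $J$. With independent sampling, convergence holds almost surely for $\alpha>2J/(2J+1)$ and can fail for $1/2<\alpha\le(2J-3)/(2J-2)$. We also find the exact power at which additional gradient errors must decay in each module.

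## 1. Introduction

Back-propagation forces each layer to wait for all the layers above it (Jaderberg et al., 2017). DGL (Belilovsky et al., 2020, 2021) avoids this wait by giving each module an auxiliary loss and updating all modules at once. The resulting iteration does not descend any single objective.

Belilovsky et al. (2021) analyze one module at a time. Let $c^t_{j-1}$ be the total variation distance between the current input distribution of module $j$ and its limit. Assuming $\sum_tc^t_{j-1}<\infty$, together with standard conditions for SGD, they show that $\sum_t\eta_t\mathbb E\|\nabla\mathcal L(\Theta_j^t)\|^2<\infty$, where $\mathcal L$ is the risk under the limiting input.

This argument cannot be iterated over depth, because small gradients in one module do not give the hypothesis for the next. The hypothesis is also very strong. On $n$ training points, two distinct feature distributions are at distance at least $2/n$, so it forces the feature distribution to stop changing after finitely many steps.

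We remove this hypothesis for a broad class of smooth networks and obtain convergence of the parameters themselves. Depth has a precise cost: each module can amplify an error by a factor equal to the elapsed time $\sum_{s<t}\eta_s$, and by essentially no more. As a result, the Robbins–Monro conditions do not suffice for DGL.

Sec. 2 describes the iteration, Sec. 3 states the convergence results, and Sec. 4 gives counterexamples. Sec. 5 discusses earlier work.

## 2. Parallel Decoupled Greedy Learning

### 2.1 The Greedy Objective

Let $\Theta_j$ collect the parameters of module $j$ and of its auxiliary network. The training set consists of $n$ samples or fixed mini-batches $z$. The local loss $\ell_j(z;\Theta)$ depends only on $\Theta_1,\dots,\Theta_j$. We write $\mathcal L_j=\frac1n\sum_z\ell_j(z;\cdot)$, and $\nabla_j$ for the gradient in $\Theta_j$. We study

$$\Theta_j^{t+1}=\Theta_j^t-\eta_t\big(\nabla_j\ell_j(z_j^t;\Theta^t)+r_j^t\big),\qquad j\le J,$$

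with $\eta_t=\eta_0(t+1)^{-\alpha}$ and $0<\alpha\le1$. The elapsed time is $\tau_t=\sum_{s<t}\eta_s$. Synchronous DGL has $r_j^t=0$ and the same sample in all modules.

### 2.2 Sampling, Delays and Quantization

Under *epoch sampling*, each module sees every sample once in each successive block of $n$ steps. The order is arbitrary and may depend on the module and the epoch. Under *independent sampling*, $z_j^t$ is uniform given the past.

The term $r_j^t$ accounts for inexact activations. On a bounded run, activations that are a bounded number of steps old give $r_j^t=O(\eta_t)$. If the local gradient is Lipschitz in the module's input, quantization gives an error proportional to the distortion.

## 3. Theoretical Analysis

All proofs are in the Appendix. Let $\mathcal R$ be the real field with the exponential restricted to $[0,1]$.

**Assumption 1 (Smooth tame losses).** Each $\ell_j(z;\cdot)$ has a locally Lipschitz gradient, and its restriction to any bounded box is definable in $\mathcal R$.

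This covers convolutions, average pooling, residual connections, normalization with a positive offset, softplus, tanh, SiLU, softmax cross-entropy and weight decay. Critical points may be degenerate and need not be isolated.

**Assumption 2 (Step size).** $\alpha>\frac J{J+1}$ under epoch sampling, and $\alpha>\frac{2J}{2J+1}$ under independent sampling.

**Assumption 3 (Errors).** For some $\delta>0$ and all $j$, $r_j^t=O(\tau_t^{-(J-j+1)-\delta})$.

Under Assumption 2, bounded delays satisfy Assumption 3. For independent sampling, the statements below hold almost surely on the event that the run is bounded. We first pass to continuous time.

**Lemma 1.** Under Assumptions 1–3, for a bounded run there are $\delta>0$ and a Lipschitz curve $y$ such that $y(\tau)-\Theta^t=O(\tau^{-J-\delta})$ for $\tau\in[\tau_t,\tau_{t+1}]$, and
$$\dot y_j=-\nabla_j\mathcal L_j(y)+O(\tau^{-(J-j+1)-\delta}).$$

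Next we need a property that passes from one module to the next. A *Hardy field* is a field of germs of real functions at $+\infty$ that is closed under differentiation. Its elements are eventually monotone. We use one fixed Hardy field $K$, described in Appendix A.2, which contains all powers of $\tau$.

A *potential* is a function $G(\tau,x)=F(p(\tau),x)$, where $p$ is a tuple from $K$ and $F$ is definable in $\mathcal R$. We require $F$ to be $C^1$ on $U\times\mathbb R^d$, for an open $U$ that contains $p(\tau)$ at large $\tau$.

**Proposition 2 (Approximation in $K$).** Let $G$ be a potential and let $y$ be bounded and locally Lipschitz, with $\dot y=-\nabla G(\tau,y)+r$. Suppose $|r|\le\nu_0b_0$, where $\nu_0,b_0\in K$ are positive, $\nu_0$ is integrable and $b_0\le1$. Then $\int^\infty|\nabla G(\tau,y)|\,d\tau<\infty$, and $y-a=O(b_0)$ for some $a\in K^d$.

Substituting $a$ into the next loss produces another potential, so the induction over depth closes.

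**Theorem 3.** Under Assumptions 1–3, every bounded run converges to a point $\Theta^*$, and for all $j\le J$,
$$\nabla_j\mathcal L_j(\Theta^*)=0,\qquad\sum_t\eta_t\|\nabla_j\mathcal L_j(\Theta^t)\|<\infty .$$

**Corollary 4.** The gradient of the limiting risk satisfies $\nabla_j\mathcal L_j(\Theta^*_{<j},\Theta_j^t)\to0$. Moreover,
$$\min_{t\le T}\ \sum_{j\le J}\|\nabla_j\mathcal L_j(\Theta^t)\|^2=o(\tau_T^{-2}).$$

The limiting input is thus obtained rather than assumed, and the series involves the norm of the gradient rather than its square. In exchange we ask for tame losses and a bounded run, and our constants depend on the run. Boundedness is automatic when weight decay is added to losses with bounded gradients.

## 4. Counterexamples

Any triangular family of losses arises from a network in which each module appends its parameters to its input. We therefore specify only the losses.

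**Proposition 5 (Exactness).** For every $J\ge1$, in each of the following settings there are quadratic losses with a bounded run that does not converge.

1. Epoch sampling, $r=0$, and any $0<\alpha\le J/(J+1)$.
2. Full gradients, any $\alpha>J/(J+1)$, and an error $r_j^t=O(\tau_t^{-(J-j+1)})$ in one prescribed module $j$.

The first example uses a designed sequence of orders, so it says nothing about uniformly random reshuffling. Random noise can, however, be amplified in the same way.

**Proposition 6 (Independent sampling).** If $\frac12<\alpha\le\frac{2J-3}{2J-2}$, there are losses satisfying Assumption 1 and an initialization for which, with $r=0$, the run is almost surely bounded and not convergent.

## 5. Related work

The closest result is the analysis of Belilovsky et al. (2020, 2021). NeuroFlux (arXiv:2402.14139) keeps its assumption on the previous layer. For the Forward-Forward algorithm, Wu et al. (2026) use a local Polyak–Łojasiewicz inequality and obtain convergence up to an error floor.

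For one objective, Łojasiewicz inequalities give convergence of SGD iterates when $\alpha>3/4$ (Tadić, 2015) and when $\alpha>2/3$ (Dereich and Kassing, 2021). Under reshuffling, $\alpha>1/2$ suffices (Li et al., 2023). For $J=1$, Theorem 3 recovers the last two exponents. Those results do not extend directly to $J\ge2$, since the error caused by a slowly converging predecessor need not be summable.

Two recent preprints prove non-oscillation of exact gradient trajectories, for analytic potentials (arXiv:2612.21513) and for definable ones (arXiv:2612.33902). We do not use them. Our curves are perturbed and may oscillate, and the exponents come from the quantitative approximation in Proposition 2.

The comparison of a potential with powers of the radius, used in Lemma 9 and Appendix A.5, goes back to Kurdyka, Mostowski and Parusiński (2000). Lemma 7 is known (Nguyen and Valette, 2016). Lemma 10 is in the spirit of the $w_f$ condition (Kurdyka and Parusiński, 1994).

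## 6. Conclusion

DGL converges to a point at every depth with one shared step size and no hypothesis on earlier modules. The required exponent is exactly $J/(J+1)$ for arbitrary epoch orders. For independent sampling we locate it only as $1-\frac1{2J}+O(J^{-2})$. Nonsmooth activations and replay rules that reuse samples unevenly are not covered.

## Appendix A. Proofs

Letters are reused between subsections, and $C$ denotes real constants.

### A.1 Proof of Lemma 1

Let $\beta=\alpha/(1-\alpha)$, or an arbitrarily large number if $\alpha=1$, so that $\eta_t=O(\tau_t^{-\beta})$. Assumption 2 says $\beta>J$ for epochs and $\beta>2J$ for independent samples.

Put $\xi_j^t=\nabla_j\ell_j(z_j^t;\Theta^t)-\nabla_j\mathcal L_j(\Theta^t)$. Starting at an epoch after which $\eta_s<1/2$, filter the noise in the standard way:
$$M^t=\sum_{s<t}w_{s,t}\xi^s,\qquad w_{s,t}=\eta_s\prod_{s<i<t}(1-\eta_i).$$
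The weights sum to at most 1, and those with $\tau_s\le\tau_t/2$ sum to $O(e^{-\tau_t/2})$. Hence $\sum_sw_{s,t}\eta_s=O(\tau_t^{-\beta})$.

Over a complete epoch, the $\xi^s$ sum to $O(\eta_s)$ and the weights vary by a factor $1+O(\eta_s)$. Epoch sampling therefore gives $M^t=O(\tau_t^{-\beta})$. For independent sampling, stop the noise when the run leaves a fixed ball. The Azuma–Hoeffding inequality and Borel–Cantelli give $|M^t|^2=O(\tau_t^{-\beta}\log t)$. In both cases $M^t=O(\tau_t^{-J-\delta})$ for some $\delta>0$.

The sequence $Y^t=\Theta^t+M^t$ satisfies $Y_j^{t+1}-Y_j^t=-\eta_t(\nabla_j\mathcal L_j(\Theta^t)+r_j^t+M_j^t)$. Its linear interpolation at the times $\tau_t$ is the required curve. ∎

### A.2 The field $K$ and definable estimates

We write $f\preceq g$, $f\prec g$ and $f\asymp g$ for $f=O(g)$, $f=o(g)$ and comparability. Put $f^\dagger=\dot f/f$, $L_0=\tau$ and $L_{m+1}=\log L_m$. We present $\mathcal R$ with real constants and the function $\mathsf e(x)=\exp(1/(1+x^2))$. The following results are known.

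**(F1)** $\mathcal R$ is o-minimal, polynomially bounded with rational exponents, and model complete (Wilkie, 1996). We use cell decomposition and definable choice in its models (van den Dries, 1998). *Preparation:* on each of finitely many intervals, a definable function of $v$ is $\asymp a|v-\theta|^q$, with $q\in\mathbb Q$ and real comparison constants. The intervals, $a$ and $\theta$ depend definably on parameters (van den Dries and Speissegger, 2002).

**(F2)** In any model, an element definable from a set $B$ is a coordinate of a nonsingular solution $X$ of a square system of polynomial equations in $X,\mathsf e(X)$ over $\mathbb R(B)$ (Jones and Wilkie, 2008). If $D$ is a derivation over $\mathbb R$ obeying the chain rule for $\mathsf e$, differentiating the system shows that $DX$ has coordinates in $\mathbb R(B,DB,X,\mathsf e(X))$.

**(F3)** The field of transseries is a model of the theory of $\mathcal R$. It is the union of its differential subfields of logarithmic depth at most $m$. Each of these is a model containing $L_0,\dots,L_m$, and its positive infinite elements exceed a positive power of $L_m$. Every transseries is below an iterated exponential (van den Dries, Macintyre and Marker, 2001).

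**(F4)** Let $K$ be the field of differentially algebraic transseries. It is closed under integration, exp and log, and is isomorphic over $\mathbb R$ to a Hardy field (van der Hoeven, 2009). It is H-closed, so it has no proper differentially algebraic H-field extension with constant field $\mathbb R$ (Aschenbrenner et al., 2017, Theorem 16.0.3). An H-field with constant field $\mathbb R$ is an ordered differential field with these constants in which $f>\mathbb R$ implies $f'>0$.

By (F2), $K$ is definably closed in the transseries and hence is a model. So is its part $K_m$ of depth at most $m$. We identify $K$ with the Hardy field. This respects $\mathsf e$, because for bounded $f$ the equation $\dot g=\dot fg$ and the limit of $g$ determine $\exp f$. By model completeness, a first-order statement holds in $K$ exactly when it holds in $\mathcal R$ for all large $\tau$. In particular, inequalities proved at points of $K^d$ apply along real curves at late times.

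From now on "definable" allows parameters in $K$. Let $I$ be the set of integrable elements of $K$, which are the derivatives of its bounded elements. If $f\succ1$ then $f^\dagger>I$. For vectors, $v\in Ib$ means $|v|/b\in I$. The objects in the next four lemmas are definable from the same parameters as the data, uniformly in families.

**Lemma 7.** For a definable map $f$ of $k$ variables, there is a definable set $Z$ of dimension less than $k$ off which $f$ is $C^2$ and $|\nabla f|\le C|f|/\operatorname{dist}(\cdot,Z)$. For small $\epsilon$, it follows that $|f(z')-f(z)|\le4C\epsilon|f(z)|$ when $|z'-z|\le\epsilon\operatorname{dist}(z,Z)$.

*Proof.* Treat one variable and one component at a time. Put in $Z$ the endpoints and centres from preparation, and enough points that $f'$ is monotone with constant sign between them. Let $d=\operatorname{dist}(v,Z)$. Within distance $d/2$ of $v$ we have $|f|\le C|f(v)|$, and on one side $|f'|\ge|f'(v)|$. The mean value theorem gives both claims. ∎

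A *wide cut* is a partition of $K_{>0}$ into nonempty lower and upper parts, each stable under multiplication by positive reals. *Near the cut* means on some interval with one endpoint in each part. By o-minimality, a definable property either holds or fails throughout such an interval.

An element $Q\ge1$ *stabilizes* the cut if both parts are stable under multiplication by $Q^{\pm1}$. For such $Q$, and for $a>0$ and $q\ne0$, writing $av^q=(v/v_0)^q$ shows that
$$av^q\ge Q\ \text{ near the cut},\quad\text{or}\quad av^q\le1/Q\ \text{ near the cut}.\tag{1}$$

**Lemma 8.** Near a wide cut, a definable function $\phi$ is constant or satisfies $|\phi(v)-c|\asymp av^q$ with $c\in K$ and $q\ne0$. If $\phi$ is bounded by a real and $Q$ stabilizes the cut, then $|v\phi'(v)|\le1/Q$ near the cut.

*Proof.* A nonconstant $\phi$ is strictly monotone near the cut. Preparing its inverse gives $v\asymp a'|\phi(v)-c|^{q'}$. Here $q'\ne0$, because $v$ varies by an infinite factor. If $\phi$ is bounded, then so is $c$, for the same reason. The bounded monomial $av^q$ then satisfies the second alternative of (1), with $CQ$ in place of $Q$. Finally, Lemma 7 gives $|v\phi'|\le C|\phi-c|$ near the cut. ∎

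**Lemma 9.** Let $G$ be definable and $C^1$, and restrict $x$ to a closed ball.

(a) There are finitely many $c_i\in K$ with $\min_i|G(x)-c_i|\le C|x||\nabla G(x)|$.

(b) Given $c\in K$ and a real $A>0$, there are finitely many definable $k_i(\varrho)>0$ with the following property. If $|x|\le\varrho$ and $\varrho|\nabla G(x)|<A|G(x)-c|$, then $k_i(\varrho)\le|G(x)-c|\le Ck_i(\varrho)$ for some $i$.

*Proof.* (a) Let $x(v)$ minimize $|x||\nabla G|$ on $\{G=v\}$. Apply Lemma 7 to $x(v)$ in the identity $1=\langle\nabla G,x'(v)\rangle$.

(b) Fix $\varrho$. Suppose the values $v=|G(x)-c|$ in question fill an interval whose endpoints have infinite ratio. Choose corresponding points $x(v)$ and a wide cut inside the interval. Lemma 8, applied to $x(v)/\varrho$, gives $|vx'|\le\varrho/A$ near the cut. Then $1\le|\nabla G||x'|<1$, which is absurd.

So each component of the set of values has finite ratio. These ratios form a definable set, whose supremum must then be finite too. Let the $k_i$ be the left endpoints. ∎

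**Lemma 10.** Let $g(z,u)$ be definable and $C^1$ near $U\times B$, where $U\subset K^k$ is open and $B$ is closed and bounded. There are finitely many definable maps $W_i$ and a definable $Z$ of dimension less than $k$ such that, on $U\times B$,
$$\operatorname{dist}(z,Z)\,\min_i|\nabla_zg-W_i(z)|\le C|u||\nabla_ug|.$$

*Proof.* Treating the other coordinates as parameters, assume $k=1$. Let $u(z,v)$ minimize $|u||\nabla_ug|$ subject to $\partial_zg=v$, and let $\pi(z,v)$ be $\nabla_ug$ at that point. Let the $W_i(z)$ list the boundary values of $v$, the values where $u$ or $\pi$ is not $C^2$, and the exceptional values given by Lemma 7 in the variable $v$. They are $C^2$ off a finite set $Z$.

Write $v=W_i(z)+s$ with $W_i$ the nearest one. We may assume $s\ne0$. The form $d[g(z,u)]=v\,dz+\pi\cdot du$ is closed, so in the coordinates $(z,s)$,
$$1\le|\partial_s\pi||\partial_zu|+|\partial_su||\partial_z\pi|.$$
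The $s$-derivatives of $u$ and $\pi$ have relative size at most $C/|s|$. By Lemma 7 with parameter $s$, their $z$-derivatives have relative size at most $C/d'$, where $d'$ is the distance in the $z$ direction to a definable curve. Enlarge $Z$ so that, off $Z$, this curve consists of finitely many graphs $s=\vartheta(z)$ obeying Lemma 7.

Reduce $|s|$ by a small fraction so that $|s-\vartheta(z)|\ge|s|/C$ for every $\vartheta$. This changes $|u|$ and $|\pi|$ by at most a factor 2. Lemma 7 for the $\vartheta$ now gives $d'\ge\operatorname{dist}(z,Z)/C$. Hence $|s|\operatorname{dist}(z,Z)\le C|u||\pi|$. ∎

### A.3 Convergence at one scale

**Lemma 11.** Let $G$ be a potential, and let $\dot w=-\nabla G(w)+r$ with $|r|\le\nu_0\in I$. Suppose $w=O(L_m)$ for every $m$. Then $\int^\infty|\nabla G(w)|<\infty$, and $w=w_\infty+O(1/L_m)$ for some $m$ and some $w_\infty\in\mathbb R^d$. Moreover, some bounded $\xi\in K^d$ has $\nabla G(\xi)\in I$ and $|G(w)-G(\xi)|$ bounded by an element of $I$.

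*Proof.* Choose $m$ so that $G$ has parameters in $K_m$ and $\nu_0\le\nu$, where
$$\nu=-\frac d{d\tau}\frac1{L_{m+3}}=\frac{L_m^\dagger}{\Lambda},\qquad\Lambda=L_{m+1}L_{m+2}L_{m+3}^2.$$
Put $\Lambda_1=L_m^\dagger/\Lambda^\dagger\sim L_{m+1}$. The definable closure $K'$ of $K_m\cup\{\Lambda_1,\Lambda\}$ contains $\nu$ and $\dot\nu$. By two applications of preparation, its nonzero elements are $\asymp a\Lambda_1^q\Lambda^{q'}$ with $a\in K_m$. Its infinite elements are therefore $\succ L_{m+3}$. By l'Hôpital's rule, its bounded elements have derivative $\prec\nu$.

Take $c_i\in K_m$ from Lemma 9(a) on the ball of radius $\tau$. Put
$$X_i=\frac{G-c_i}\nu,\qquad P=\frac{|\nabla G|}\nu,\qquad\Phi_i=\chi(X_i),\qquad\chi(X)=\operatorname{sgn}(X)\big(1-(1+|X|)^{-1/2}\big).$$
We claim that at every bounded point $x$ with coordinates in $K'$,
$$|\partial_\tau\Phi_i|\le\nu(1+|\nabla\Phi_i|),\qquad\min_i|X_i|\ge1\ \Longrightarrow\ \sum_i\chi'(X_i)P^2\ge L_{m+3}.\tag{2}$$
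The first claim follows from $\partial_\tau\Phi_i=\frac d{d\tau}[\Phi_i(x)]-\langle\nabla\Phi_i,\dot x\rangle$. For the second, let $X=\min_i|X_i|$. If $X\succ1$, Lemma 9(a) gives $P\succeq X$. If $X\asymp1$, Lemma 9(b), applied with a real $\varrho$ and every real $A$, gives $P\succ1$, because $\nu$ is comparable to no element of $K_m$. In both cases $\chi'(X)P^2$ is an infinite element of $K'$.

Since $K'$ is an elementary substructure, (2) holds on every ball of real radius in $K^d$. By o-minimality it holds on a ball of infinite radius, and hence along $w$. Therefore
$$\frac d{d\tau}\Phi_i(w)\le\nu+\nu\chi'(X_i)(2P-P^2)\le2\nu-\tfrac12\nu\chi'(X_i)P^2.$$
So each $\Phi_i(w)$ converges and $\int^\infty\nu\chi'(X_i)P^2<\infty$. As $\nu L_{m+3}$ is not integrable, (2) forces some $X_i$ to have a limit in $[-1,1]$. Then $\int^\infty\nu P^2<\infty$, and Cauchy–Schwarz gives $\int_\tau^\infty|\nabla G(w)|=O(L_{m+3}^{-1/2})$.

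This proves the first two assertions. For the last, let $\xi$ minimize $|\nabla G|$ on $\{|x-w_\infty|\le1,\ |X_i|\le2\}$. ∎

We now begin the proof of Proposition 2. Its integral bound follows from Lemma 11. Suppose the approximation claim fails, and let
$$\mathcal B=\{b\in K_{>0}:\ y-a=O(b)\text{ for some }a\in K^d\}.$$
This is the upper part of a wide cut, with $1\in\mathcal B$ and $b_0\notin\mathcal B$. The curve $w=(y-a)/b$ has error $r/b$ and potential
$$b^{-2}G(a+bw)+\langle\dot a/b,w\rangle+\tfrac12b^\dagger|w|^2.$$
For each $b\in\mathcal B$, Lemma 11 therefore gives:

- **(i)** $b/L_m\in\mathcal B$ for some $m$.
- **(ii)** The point $x_b=a+b\xi\in K^d$ satisfies $y-x_b=O(b)$ and $\dot x_b+\nabla G(x_b)\in Ib$.

### A.4 One centre serves all scales

**Lemma 12.** Some $a\in K^d$ satisfies $y-a=O(b)$ for all $b\in\mathcal B$.

*Proof.* We show that otherwise the $x_b$ produce an extension forbidden by (F4).

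*Coordinates.* Take an ultrafilter on $\mathcal B$ containing every set $\{b'\le b\}$. Let $K^*$ be the ultrapower of $K$, with its derivation, its relation $\preceq$ and its set $I^*$. Let $x$ be the class of $(x_b)$, and put $N=\{f:f\prec b\text{ for all }b\in\mathcal B\}$. Write $f\equiv0$ if $f\in I^*b$ for all $b\in\mathcal B$. Then for $b\in\mathcal B$,
$$x-x_b\preceq b,\qquad\dot x+\nabla G(x)\equiv0,\qquad\dot f-b^\dagger f\in I^*b\ \text{ for }f\in N.\tag{3}$$

Choose a $K$-definable set $S$ of least dimension $k$ with $\operatorname{dist}(x,S)\in N$. If $k=0$ we are done, so assume $k\ge1$. Decompose $S$ and permute coordinates so that $S$ is a graph $\varphi(z)=(z,\psi(z))$ over an open set $U$, with bounded derivative. Let $E(z)$ be a definable orthonormal normal frame.

Take all parameters from a fixed basis of $K$ over $\mathbb R$ for definable closure. Off lower-dimensional sets, definable maps are then $C^2$ jointly in arguments and parameters, which defines their time derivatives, such as $\varphi_\tau$. We discard those sets for $\varphi$ and $E$.

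By minimality, a nearest point to $x$ in the closure of $S$ lies in $S$. Thus $x=\varphi(z)+E(z)u$ with $u\in N$. Moreover,
$$\operatorname{dist}(z,Z)\notin N\quad\text{for every $K$-definable $Z$ with }\dim Z<k.\tag{4}$$
To see this, add $\partial U$ to $Z$. The segment from $z$ to the closure of $Z$ lifts to a path of comparable length in $S$, which ends in a lower-dimensional $K$-definable set.

By (4) and Lemma 7, each $K$-definable $f$ satisfies, for all small $b\in\mathcal B$,
$$|\nabla f(z)|\preceq|f(z)|/b,\qquad f(z')=f(z)+o(|f(z)|)\ \text{ when }z'-z\preceq b.\tag{5}$$

*The velocity of $z$.* Put $g(z,u)=G(\varphi+Eu)+\langle\varphi_\tau,Eu\rangle$, $\zeta=\nabla_zg$ and $\pi=\nabla_ug$. Subscripts $i,l$ on $\varphi$ and $E$ denote $z$-derivatives. Since $E$ is bounded, $\dot E\in I^*$, and (3) gives $\nabla G(x)\equiv-\varphi_\tau-\varphi_z\dot z-E\dot u$. Hence $\pi\equiv-\dot u$, and
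$$\pi+b^\dagger u\in I^*b\qquad(b\in\mathcal B).\tag{6}$$
Using $\varphi_l^\top E_i=-\varphi_{li}^\top E$, we also obtain
$$\zeta_i\equiv-\langle\varphi_i,\varphi_\tau+\varphi_z\dot z\rangle+\Big\langle\frac{d\varphi_i}{d\tau},Eu\Big\rangle-\langle E\dot u,E_iu\rangle.$$
The second term is $\equiv0$ because $\varphi_i$ is bounded. In the third, $E^\top E_i$ is antisymmetric, so $\dot u$ may be replaced by $\dot u-b^\dagger u$. That term is then $\equiv0$ by (3) and (5). Thus
$$\zeta\equiv-\varphi_z^\top(\varphi_\tau+\varphi_z\dot z).\tag{7}$$

Apply Lemma 10 to the family $g+\lambda|u|^2/2$ on $|u|\le1$, obtaining maps $W_i(\cdot,\lambda)$ and sets $Z_\lambda$. For $b\in\mathcal B$, the distance $d_b=\operatorname{dist}(z,Z_{b^\dagger})$ is not in $N$, and
$$\min_i|\zeta-W_i(z,b^\dagger)|\le C|u||\pi+b^\dagger u|/d_b.\tag{8}$$
We claim that the right side is $\equiv0$ for some $b$. If some $d_b\succeq b$, this follows from (6).

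Suppose instead that $d_b\prec b$ for all $b$. The set $\{(z',\lambda):z'\in Z_\lambda\}$ has dimension at most $k$. By (4), above a ball around $z$ with radius in $\mathcal B$, it is a finite union of graphs $\lambda=\theta(z')$. One graph realizes $d_b$ for all $b$ in a set $\mathcal B'$ that contains arbitrarily small elements of $\mathcal B$. Applying (5) to $\nabla\theta$ gives $|b^\dagger-\theta(z)|\asymp|\nabla\theta(z)|d_b$ for small $b\in\mathcal B'$.

For sufficiently smaller $b'\in\mathcal B'$ we have $d_{b'}\prec b'\prec d_b$, so
$$|b^\dagger-b'^\dagger|\asymp|\nabla\theta(z)|\,d_b.$$
Since $b'/b$ is bounded, $(b^\dagger-b'^\dagger)b'\in Ib$. Hence $|\nabla\theta(z)||u|^2\in I^*b$ for all such $b$, that is, $|\nabla\theta(z)||u|^2\equiv0$. Now fix $b$ and use (6) at $b'$. The right side of (8) is bounded by an element of $I^*b'$ plus $O(|\nabla\theta(z)||u|^2)$. As $b'$ is arbitrarily small, the claim follows.

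The matrix $\varphi_z^\top\varphi_z$ has a bounded inverse. So (7) and (8) give a $K$-definable map $W$ with $\dot z\equiv W(z)$.

*The extension.* Let $\mathbb F$ be the field of values $f(z)$ of $K$-definable functions. Put
$$D[f(z)]=f_\tau(z)+\langle\nabla f(z),W(z)\rangle.$$
By (4), $D$ is a well-defined derivation extending that of $K$, and $\mathbb F\ne K$.

Let $f(z)\ne0$. By (5), $f(z)\sim f_0\in K$, where $f_0$ is the value of $f$ at the first $k$ coordinates of $x_b$, for small $b$. By (5) and $\dot z\equiv W(z)$,
$$D[f(z)]/f(z)\in f_0^\dagger+I^*.$$
So elements larger than $\mathbb R$ have positive derivative, and every nonzero constant is $\asymp1$. Subtracting from a constant its real limit shows that the constant field is $\mathbb R$. Thus $\mathbb F$ is an H-field.

Finally, (F2) places $f(z)$ and $W(z)$ in a tuple $X$ such that $K(z,X,\mathsf e(X))$ is closed under $D$. Hence $\mathbb F$ is differentially algebraic over $K$, which contradicts (F4). ∎

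### A.5 End of the proof of Proposition 2

Translate so that the centre of Lemma 12 is $0$. Now $b\in\mathcal B$ exactly when $y=O(b)$, and in that case $y=o(b)$ by (i). Restrict all points to a ball with radius in $\mathcal B$. "The cut" refers to $\mathcal B$.

If $b\notin\mathcal B$, then $bL_m\notin\mathcal B$ for some $m$. Otherwise Lemma 11 would show that $y/\max(b,b_0)$ is bounded.

The map $b\mapsto b^\dagger$ sends the cut to a cut of $K$, the *rate cut*, which is invariant under adding elements of $I$. By (i) and the previous paragraph, $b^\dagger$ lies in any prescribed interval around the rate cut when $b$ is near the cut. Dividing $y$ by $e^{\int\lambda}$ translates the rate cut by $-\lambda$.

**Step 1: a reference level.** Suppose $|b^\dagger|\le\bar\kappa$ near the cut, with $\bar\kappa>I$. For small $b\in\mathcal B$, Lemma 11 gives $x\preceq b$ with $\nabla G(x)=O(\bar\kappa b)$ and $G(y)-G(x)=O(\bar\kappa b^2)$. Apply Lemma 9(a) at $x$. One of its finitely many levels serves for arbitrarily small $b$. So some $c\in K$ satisfies
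$$G(y)-c=O(\bar\kappa b^2)\qquad\text{for all }b\in\mathcal B.\tag{9}$$

**Step 2: normalization.** We claim that, after a rescaling, there are $\kappa>I$, a stabilizing $Q\ge20$, a sign $\varsigma$ and $c\in K$ such that $h=(G-c)/\kappa$ satisfies:

- **(R1)** $10\kappa\le\varsigma b^\dagger\le Q\kappa$ for $b$ near the cut.
- **(R2)** $h(y)=O(b^2)$ for all $b\in\mathcal B$.
- **(R3)** For $\varrho$ near the cut, $|x|\le\varrho$ and $\varrho^2\le|h(x)|\le Q\varrho^2$ imply $\varrho|\nabla h(x)|\ge32|h(x)|$.

*Case 1: some translate of the rate cut is invariant under doubling.* After rescaling, the rate cut is $\varsigma$ times a wide cut $\mathcal K$ whose lower part contains some $L_m^\dagger$.

Integrate an upper element of $\mathcal K$ and take logarithms repeatedly. By (F3), this yields $Q_0\succ1$ with $Q_0^\dagger$ below $\mathcal K$ and $\dot Q_0$ above it. Adding $\pm Q_0^\dagger$ preserves the rate cut, so $Q_0$ stabilizes the cut. Take $c$ from (9) with $\bar\kappa=\dot Q_0$.

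Apply Lemma 9(b) with $A=32$. By preparation, $k_i(\varrho)/\varrho^2\asymp a_i\varrho^{q_i}$ near the cut. If $q_i\ne0$, then (1) shows that the corresponding values of $|G-c|/\varrho^2$ avoid $[Q_0^\dagger,\dot Q_0]$ near the cut. If $q_i=0$, they lie in a fixed interval on one side of $\mathcal K$.

Choose an interval $[\kappa,Q\kappa]\subset[Q_0^\dagger,\dot Q_0]$ around $\mathcal K$ that avoids these fixed intervals. Then (R1) and (R3) hold. So does (R2), because $\bar\kappa/\kappa\le Q_0$.

*Case 2: no translate is invariant.* For each $\lambda\in K$, the rate cut lies between $\lambda+10\varsigma\kappa_\lambda$ and $\lambda+20\varsigma\kappa_\lambda$, for some sign $\varsigma$ and some $\kappa_\lambda>I$. Let $s$ be the real threshold at which $\lambda'=\lambda+s\varsigma\kappa_\lambda$ changes side. Then $\kappa_{\lambda'}\prec\kappa_\lambda$.

Apply Lemma 10 to $G(\varrho u/|u|)$ on $|u|=1$. It gives finitely many definable $\lambda_i(\varrho)$ such that, for $|x|=\varrho$ near the cut and every $\lambda$,
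$$\varrho\min_i|\lambda-\lambda_i(\varrho)|\le C|\nabla G(x)+\lambda x|.$$
Let $\mu_i$ be the constant attached to $\lambda_i$ by Lemma 8. Choose $\lambda$ with $\kappa:=\kappa_\lambda\prec\kappa_{\mu_i}$ for all $i$. By (1), near the cut $|\lambda-\lambda_i(\varrho)|\ge|\lambda-\mu_i|/2\succ\kappa$.

After rescaling by $e^{\int\lambda}$, we therefore have $|\nabla G(x)|\succ\kappa|x|$ for $|x|$ near the cut. Take $Q=20$, and take $c$ from (9) with $\bar\kappa=20\kappa$. This gives (R1) and (R2). It also gives (R3) when $|x|\ge\epsilon\varrho$, for any fixed real $\epsilon>0$.

For $|x|\le\epsilon\varrho$, use the levels $c_i$ of Lemma 9(a). Near the cut, each $|c-c_i|$ is at most $\kappa\varrho^2/2$ or at least $40\kappa\varrho^2$. Hence $|G-c|\le2\min_i|G-c_i|\le2C\epsilon\varrho|\nabla G|$, which gives (R3) for small $\epsilon$.

**Step 3: differential inequalities.** Put $\rho=\max(|x|,|h|^{1/2})$, $H=h/|x|^2\in[-\infty,\infty]$ and $P=|\nabla h|$. Throughout this step $\rho$ is near the cut. Taking $\varrho=\max(|x|,\sqrt{|h|/Q})$ in (R3) gives
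$$P^2\ge32^2|h|\min(|H|,Q)\qquad\text{when }|H|\ge1.\tag{10}$$

We also have $|2h-\langle\nabla h,x\rangle|\le\rho(\rho+P)/(8Q)$. Otherwise, choose violating points $x=\rho\,\omega(\rho)$, with $h(x)=\rho^2\phi(\rho)$ and $|\omega|,|\phi|\le1$. Differentiating in $\rho$ gives $2h-\langle\nabla h,x\rangle=\rho^2\langle\nabla h,\omega'\rangle-\rho^3\phi'$, and Lemma 8 yields a contradiction.

At a point $x\in K^d$, both $x/\rho$ and $h/\rho^2$ have derivatives in $I$. Hence
$$\partial_\tau h\in\rho^\dagger\big(2h-\langle\nabla h,x\rangle\big)+I\rho(\rho+P).$$
With (R1), this gives $|\partial_\tau h|\le\frac14\kappa\rho(\rho+P)$. Also $|r|\le\frac14\kappa\rho$ once $\rho\ge b_0$.

Use the time $\sigma=\int\kappa$, which tends to infinity, and denote its derivative by a prime. Along $y$ we obtain, almost everywhere,
$$|y'|\le P+\rho,\qquad h'\le-\tfrac12P^2+\rho^2.\tag{11}$$
When $|H|\ge1$, (10) turns these into $|y'|\le2P$ and $h'\le-P^2/4$.

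**Step 4: contradiction.** Fix an interval $[b^-,b^+]$ around the cut on which all these estimates hold. By (R2) and (i), $\rho<b^+$ eventually. Put $b=20Q^2b^-$. It is not in $\mathcal B$, so $\rho/b$ is unbounded.

There are arbitrarily late times with $\rho\ge b$ and $|H|<Q$. Suppose not. Then, whenever $\rho\ge b$ at a late time, $(\log\rho)'$ has size at least $128Q$ and sign opposite to $h$. If $h<0$ at one such time, (R1) gives $\rho/b^+\to\infty$. If $h>0$ at all of them, $\rho/b$ is bounded. Both are impossible.

Define the continuous function
$$\Psi=\begin{cases}\frac12\log|h|+1,&H\le-1,\\ \log|y|-H,&|H|\le1,\\ \log|y|-\log H-1,&1\le H\le Q.\end{cases}$$
It satisfies $\log\rho-\frac32\log Q-1\le\Psi\le\log\rho+1$. While $\rho\ge b^-$ and $H\le Q$, we have $\Psi'\ge-9$:

- If $H\le-1$, then $h'\le0$, so $\Psi'\ge0$.
- If $|H|\le1$, put $p=P/|y|$. Then (11) gives $\Psi'\ge p^2/2-3p-4\ge-9$.
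- If $1\le H\le Q$, then (10) gives $|y'|/|y|\le P^2/(16h)$. So $\Psi'\ge(\frac14-\frac3{16})P^2/h\ge0$.

In the last case we also get $(\log H)'\le-P^2/(8h)\le-128H$. Since $1/Q$ is bounded, $Q^\dagger/Q\in I$, so $|(\log Q)'|\le Q$. Thus $H$ cannot reach $Q$ from below.

Start at a late time $\sigma_1$ with $\rho\ge b$ and $|H|<Q$. At that time $\Psi>\log b^-+1$.

If $\varsigma=-1$, then $(\log b^\pm)'\le-10$. So $\Psi-\log b^-$ increases, and the conditions $\rho>b^-$ and $H<Q$ persist. We get $\log\rho\ge-9\sigma-C$ for all later times, which contradicts $\rho<b^+$.

If $\varsigma=1$, reverse time and replace $h$ by $-h$. This preserves (10) and (11). The same argument, run back to a fixed time $\sigma_0$, gives
$$\log\rho(\sigma_0)\ge\log b^-(\sigma_1)-9(\sigma_1-\sigma_0).$$
By (R1), the right side tends to infinity with $\sigma_1$. This contradiction proves Proposition 2. ∎

### A.6 Proof of Theorem 3 and Corollary 4

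Take $y$ and $\delta$ from Lemma 1. Multiply each $\mathcal L_j$ by a compactly supported semialgebraic $C^2$ function equal to 1 on a large ball, which makes it globally definable. Put $\delta_j=2^{-j}\delta$. We show by induction on $j$ that
$$y_j=a_j+O(\tau^{-(J-j)-\delta_j}),$$
where $a_j$ has coordinates in $K$.

Given this for the earlier modules, $G=\mathcal L_j(a_1,\dots,a_{j-1},\cdot)$ is a potential, and
$$\dot y_j=-\nabla G(y_j)+O(\tau^{-(J-j+1)-\delta_{j-1}}).$$
Proposition 2, with $b_0=\tau^{-(J-j)-\delta_j}$ and $\nu_0=C\tau^{-1-\delta_j}$, completes the induction.

Each $a_j$ is bounded and lies in a Hardy field, so it converges. Hence $\Theta^t$ converges. On $[\tau_t,\tau_{t+1}]$, the vector $\nabla_j\mathcal L_j(\Theta^t)$ differs from the integrable function $\nabla G(y_j)$ by $O(\tau^{-1-\delta_J})$. This proves summability. Since $\sum_t\eta_t=\infty$, the limit is stationary.

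The first claim of the corollary follows by continuity. For the second, note that the terms of the series with $\tau_T/2\le\tau_t\le\tau_T$ sum to $o(1)$, while their step sizes sum to $\tau_T/2+O(1)$. ∎

### A.7 Proof of Proposition 5

Let $\beta$ be as in A.1 and put $f(\tau)=\epsilon\sin\log\tau$, so that $f^{(k)}=O(\epsilon\tau^{-k})$. A scalar module with loss $-x_{i-1}x_i$ obeys $x_i^{t+1}=x_i^t+\eta_tx_{i-1}^t$. For $1<\gamma\le\beta$ and a suitable $x_i^0$,
$$x_{i-1}^t=f^{(k+1)}(\tau_t)+O(\tau_t^{-\gamma})\ \Longrightarrow\ x_i^t=f^{(k)}(\tau_t)+O(\tau_t^{1-\gamma}).\tag{12}$$
Indeed, the increments of $x_i^t-f^{(k)}(\tau_t)$ are $O(\eta_t\tau_t^{-\gamma})$, and we choose $x_i^0$ to make its limit zero. Modules not mentioned below have zero loss.

*Part 1.* Scale the losses so that $\eta_0<1$, and let $m=\lceil\beta\rceil\le J$. Give module 1 three samples, with losses $x+x^2/2$, $x-x^2/2$ and $-2x$. In an epoch with step sizes $a,b,c$, the orders $(1,2,3)$ and $(2,1,3)$ map a bounded $x$ to
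$$(1\mp a)(1\pm b)x\mp ab+2c-a-b=x+a^2\big(\mp1-x+o(1)\big).$$
Here we used $a-c=o(a^2)$, which holds because $\alpha<1$.

Since $m\ge\beta$ and $\eta_t\asymp\tau_t^{-\beta}$, the target $f^{(m-1)}(\tau_t)$ moves by $O(\epsilon a^2)$ per epoch. Let $\Delta=x-f^{(m-1)}(\tau_t)$ at the start of a late epoch, and suppose $|\Delta|\le3a^2$. For small $\epsilon$, the two orders move $\Delta$ in opposite directions, each by an amount in $[a^2/2,2a^2]$. One of them gives $|\Delta|\le\frac52a^2$, so the bound persists at the next epoch.

All updates are invertible affine maps, so some initialization gives $\Delta=0$ at a late epoch. Thus $x_1^t=f^{(m-1)}(\tau_t)+O(\tau_t^{-\beta})$ at all late steps. Applying (12) to modules $2,\dots,m$ gives $x_m^t=f(\tau_t)+O(\tau_t^{m-1-\beta})$. Since $m-1<\beta$, the run is bounded and $x_m$ does not converge.

*Part 2.* Give module $j$ zero loss and the error $r_j^t=-f^{(J-j+1)}(\tau_t)$ for $t\ge1$. Give each later module the loss $-x_{i-1}x_i$. Apply (12) a total of $J-j+1$ times, starting from $\gamma=\beta>J$. This gives a bounded run with $x_J^t=f(\tau_t)+o(1)$. ∎

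### A.8 Proof of Proposition 6

Here $1<\beta\le2J-3$. Let $m=\lceil(\beta+3)/2\rceil$, so that $3\le m\le J$.

Module 1 has parameter $s$, loss $s^4/8$ and a small positive initial value. Then $s_{t+1}^{-2}-s_t^{-2}\sim\eta_t$, so $s_t^2\sim1/\tau_t$. Choose $c$ with $c\eta_ts_t^2\sim4m/t$, and take $s_0$ small enough that $c\eta_ts_t^2\le1/2$ for all $t$.

Let $x_1^t=\pm1$ denote the random sample. The remaining modules start at zero and have the following losses:

- module $j$, for $2\le j<m$: $\frac c2s^2x_j^2-x_{j-1}x_j$;
- module $m$: $\psi(x_m)-x_{m-1}x_m$, where $\psi(x)=\frac12(|x|-1)_+^2$;
- later modules: zero.

For $2\le j<m$, solving the linear recursions gives $x_j^t=\sum_{k<t}w_j(k,t)x_1^k$, with deterministic weights
$$0\le w_j(k,t)\le C\eta_k\tau_t^{j-2}\big((k+1)/t\big)^{2m}.$$
Also $w_j(k,t)\ge\eta_T\tau_T^{j-2}/C$ for $T\le k\le2T$, $3T\le t\le4T$ and large $T$.

Since $t\eta_t^2\asymp\tau_t^{1-\beta}$, the variance of $x_j^t$ is $O(\tau_t^{2j-3-\beta})$. The exponent is negative for $j<m$, so Hoeffding's inequality and Borel–Cantelli give $x_j^t\to0$ almost surely. The term $\psi$ then keeps $x_m$ bounded.

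Put $S_T=\sum_{3T\le t<4T}\eta_tx_{m-1}^t$. This is a weighted sum of independent signs, with variance at least $\tau_T^{2m-3-\beta}/C\ge1/C$. By symmetry and the Paley–Zygmund inequality, $\mathbb P(S_T\ge\epsilon)\ge\epsilon$ for some $\epsilon>0$ and all large $T$. The coefficient of each fixed sign tends to zero, so $\limsup S_T>0$ is a tail event. It therefore has probability one, as does $\liminf S_T<0$.

Finally,
$$x_m^{4T}-x_m^{3T}=S_T-\sum_{3T\le t<4T}\eta_t\psi'(x_m^t).$$
If $x_m$ had a limit $\le0$, the left side would tend to zero while eventually being at least $S_T$. This is impossible, and a limit $\ge0$ is excluded symmetrically. ∎
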